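# High-Dimensional Structured Quantile Regression without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norm regularized quantile regression estimates a structured conditional quantile from far fewer samples than there are predictors. Sivakumar & Banerjee (2017) bound its error in terms of a Gaussian width, a norm compatibility constant and the factor $\sqrt{\tau(1-\tau)}$, where $\tau$ is the quantile level. We give a short proof of this bound for every norm. Up to a small additive constant, the excess loss lies above a positively homogeneous function, so one deviation bound on the unit norm ball controls it on the whole space. No curvature estimate, restricted eigenvalue bound or localization is needed. We also show that the original statement needs an upper limit on the regularization parameter, and that our limit is sharp up to a constant.

## 1 Introduction

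Error bounds for high-dimensional regularized estimators are commonly derived from quadratic growth of the loss near the true parameter (Negahban et al., 2012; Banerjee et al., 2014). The quantile loss is piecewise linear. Its curvature appears only after averaging and only locally, and much of the work in existing proofs goes into recovering it.

In this paper, the $\tau$th conditional quantile of $y_i$ given $x_i\in\mathbb R^p$ is $\langle x_i,\theta^*\rangle$. For a norm $R(\cdot)$ we study

$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \mathcal L_\tau(\theta)+\lambda_nR(\theta),\qquad 
\mathcal L_\tau(\theta)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-\langle x_i,\theta\rangle), \tag{1}
$$

where $\rho_\tau(z)=\max\{\tau z,(\tau-1)z\}$. The main result of Sivakumar & Banerjee (2017), henceforth SB, is their Theorem 4.3. In the notation of Section 2, it gives the rate

$$
\|\hat\theta-\theta^*\|_2\le c\,\frac{\sqrt{\tau(1-\tau)}\,\Psi(\mathcal C)\,w(\Omega_R)}{\underline f\,\kappa\,\sqrt n}. \tag{2}
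$$

SB combine a bound on the subgradient at $\theta^*$, confinement of the error to a set $\mathcal C$, a restricted eigenvalue (RE) condition, and restricted strong convexity (RSC). The $l_1$ case goes back to Belloni & Chernozhukov (2011), and Wang & He (2024) treat it through an RSC property of the subgradient. Alquier et al. (2019) cover general norms and Lipschitz losses.

The simplest general argument we know is that of Chinot et al. (2020), who replace peeling by a convexity argument. It still requires a local quadratic lower bound on the population risk, a deviation bound on a localized set, and an extension from that set to the whole space. It also measures fluctuations by the Lipschitz constant $\max\{\tau,1-\tau\}$, so it does not give the factor $\sqrt{\tau(1-\tau)}$.

Our proof uses linear growth instead. We single out the roughly $2qn$ samples whose conditional rank is within $q$ of $\tau$. We apply the triangle inequality to these and a tangent line to all others. The resulting lower bound holds everywhere and is homogeneous up to a constant, so there is nothing to localize. Its coefficients have mean $q$ and mean square of order $\tau(1-\tau)$. Taking $q$ just large enough to outweigh the penalty gives (2).

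Several ingredients have precedents. Karmalkar & Price (2019) use the triangle inequality on the uncorrupted samples in $l_1$ regression. Pensia et al. (2020) apply their lemma to the samples with the smallest errors, obtaining a suboptimal rate. Gao & Lafferty (2020) use a tangent line on the corrupted samples to prove exact recovery when the others are noiseless. Shen et al. (2023) use linear growth far from $\theta^*$ and quadratic growth near it. Independence of the conditional ranks from the design underlies the choice of $\lambda_n$ in Belloni & Chernozhukov (2011). Counting observations below two nearby quantiles is the classical way to analyze a sample quantile (Serfling, 1980, Section 2.3). Our contribution is to show that splitting the sample at a band of ranks of width $q\asymp\lambda_n\Psi(\mathcal C)$ lets linear growth alone deliver the full rate.

Section 2 gives the assumptions and the general probability inequalities we quote. Section 3 proves the pointwise lower bound, and Section 4 derives the main result. Section 5 examines the hypotheses through examples, and Section 6 concludes.

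## 2 Background and Preliminaries

**Problem formulation:** The pairs $(x_i,y_i)$, $i\le n$, are i.i.d. copies of $(x,y)$, and $X$ is the matrix with rows $x_i$. Let $Q(v|x)=\inf\{z:F(z|x)\ge v\}$ be the conditional quantile function of $y$. We fix $\tau\in(0,1)$, assume $Q(\tau|x)=\langle x,\theta^*\rangle$, and write

$$
\sigma=\sqrt{\tau(1-\tau)},\qquad \omega_i=y_i-\langle x_i,\theta^*\rangle,\qquad \Delta=\hat\theta-\theta^*,\qquad z_\pm=\max\{\pm z,0\}.
$$

**Design:** Let $\|W\|_{\psi_2}=\inf\{b>0:Ee^{W^2/b^2}\le2\}$. We assume that $\|\langle x,u\rangle\|_{\psi_2}\le K\|u\|_2$ for all $u$, and that

$$
\mu:=\inf_{\|u\|_2=1}E|\langle x,u\rangle|>0 .
$$

For $W=\langle x,u\rangle$ with $\|u\|_2=1$, expanding the exponential gives $EW^2\le K^2$ and $EW^4\le2K^4$. In particular $\mu\le K$. SB take the design to be isotropic, $Exx^T=I$. In that case Hölder's inequality $1=EW^2\le(E|W|)^{2/3}(EW^4)^{1/3}$ gives

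$$
\mu^{-2}\le2K^4. \tag{3}
$$

**Noise:** For $0<q\le\sigma^2$, both $\tau+q$ and $\tau-q$ lie in $(0,1)$. The noise enters only through the spread

$$
h(q)=\sup_x\ \max_{\pm}\ |Q(\tau\pm q|x)-Q(\tau|x)|,
$$

where $x$ ranges over the support of the design. SB assume that the conditional density $F'(\cdot|x)$ exceeds $\underline f>0$ at $Q(v|x)$ for every level $v$ and every $x$. Then $Q(\cdot|x)$ has derivative at most $1/\underline f$, and so

$$
h(q)\le q/\underline f. \tag{4}
$$

**Gaussian width:** For bounded $T\subset\mathbb R^p$, let $w(T)=E\sup_{u\in T}\langle g,u\rangle$ with $g\sim N(0,I_p)$. For the unit ball $\Omega_R=\{u:R(u)\le1\}$, we write $w=w(\Omega_R)$ and $\phi=\max_{u\in\Omega_R}\|u\|_2$.

**High-dimensional estimation:** Following SB, the error set and the norm compatibility constant are

$$
\mathcal C=\{u:R(\theta^*+u)\le R(\theta^*)+\tfrac12R(u)\},\qquad 
\Psi=\Psi(\mathcal C)=\sup_{u\in\mathcal C\setminus\{0\}}\frac{R(u)}{\|u\|_2}.
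$$

We take $\theta^*\ne0$ so that $\Psi$ is defined. Then $-\theta^*\in\mathcal C$ and $\Psi\ge1/\phi$. For every $u\in\mathbb R^p$,

$$
R(\theta^*+u)-R(\theta^*)-\tfrac12R(u)\ \ge\ -\tfrac32\Psi\|u\|_2. \tag{5}
$$

Indeed, the left side is positive outside $\mathcal C$, and on $\mathcal C$ it is at least $-\frac32R(u)\ge-\frac32\Psi\|u\|_2$.

Two more notions are needed only for comparison with SB. The width of $\{u/\|u\|_2:u\in\mathcal C\setminus\{0\}\}$ is denoted by $w(\mathcal C)$. An RE constant is any $\kappa>0$ such that $\frac1n\|Xu\|_2^2\ge\kappa\|u\|_2^2$ on $\mathcal C$.

**Probability inequalities:** We quote three standard results, in which $C\ge1$ is an absolute constant.

**1. Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.4). Let $W_1,\dots,W_n$ be independent and centered, with $|W_i|\le1$ and $EW_i^2\le v$. Then for $\epsilon>0$,

$$
P\Big(\Big|\frac1n\sum_iW_i\Big|>\epsilon\Big)\le2\exp\Big(-\frac{n\epsilon^2}{2v+2\epsilon/3}\Big). \tag{6}
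$$

**2. SubGaussian sums** (Vershynin, 2018, Proposition 2.6.1 and Lemma 2.6.8). For independent subGaussian $W_i$,

$$
\Big\|\sum_i(W_i-EW_i)\Big\|_{\psi_2}\le C\Big(\sum_i\|W_i\|_{\psi_2}^2\Big)^{1/2}. \tag{7}
$$

**3. Talagrand's comparison inequality** (as stated in Liaw et al., 2017, Theorem 4.1). Let $Z$ be a continuous process on a bounded set $T\subset\mathbb R^p$ with $\|Z(u)-Z(v)\|_{\psi_2}\le L\|u-v\|_2$. For $r\ge0$, with probability at least $1-e^{-r^2}$,

$$
\sup_{u,v\in T}|Z(u)-Z(v)|\le CL\,\big(w(T)+r\operatorname{diam}T\big). \tag{8}
$$

Inequality (8) is the usual passage from subGaussian variables to Gaussian widths. The framework of Banerjee et al. (2014) already needs this passage to choose $\lambda_n$. We use it once, and we use no result of SB.

## 3 Nearly Interpolated Samples

The intuition is as follows. A sample that $\theta^*$ interpolates puts a kink in the loss at $\theta^*$, and a kink gives linear growth. A sample with a small residual does the same, up to an additive error equal to that residual. Every other sample contributes at least its tangent line, and these lines cancel on average.

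We select the small residuals by rank, which keeps the selection independent of $X$ even for heteroscedastic noise. Our claims depend only on the law of the data, so we may generate $y_i=Q(U_i|x_i)$, where the $U_i$ are i.i.d. uniform on $(0,1)$ and independent of $X$. Thus $\omega_i=Q(U_i|x_i)-Q(\tau|x_i)$. For $0<q\le\sigma^2$ define

$$
a_i=\mathbb I(U_i\le\tau+q)-\tau,\qquad b_i=\tau-\mathbb I(U_i\le\tau-q),\qquad \ell_i(z)=a_iz_++b_iz_- .
$$

Note that $a_i+b_i$ is the indicator of the band $\tau-q<U_i\le\tau+q$.

**Lemma 3.1** *For every $i$ and every $z\in\mathbb R$,*

$$
\rho_\tau(\omega_i-z)-\rho_\tau(\omega_i)\ \ge\ \ell_i(z)-(a_i+b_i)\,h(q). \tag{9}
$$

*Proof.* If $U_i>\tau+q$, then $\omega_i\ge0$, so the left side is at least $\tau(\omega_i-z)-\tau\omega_i=-\tau z=\ell_i(z)$.

If $U_i\le\tau-q$, then $\omega_i\le0$, so it is at least $(\tau-1)(\omega_i-z)-(\tau-1)\omega_i=(1-\tau)z=\ell_i(z)$.

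In the band, $|\omega_i|\le h(q)$ and $\ell_i(z)=\rho_\tau(-z)$. Since $\rho_\tau$ is subadditive, the left side is at least $\rho_\tau(-z)-\rho_\tau(-\omega_i)-\rho_\tau(\omega_i)=\ell_i(z)-|\omega_i|$. ∎

## 4 Structured Quantile Regression

We first fix the regularization parameter, then average (9) to get a growth bound for the loss, and finally read off the estimation error.

### 4.1 Regularization Parameter $\lambda_n$

Let $c_0=11C^2$, and let $t\ge1$ be a confidence parameter. We require

$$
\lambda_n\ \ge\ c_0Kt\,\frac{\sigma w}{\sqrt n}. \tag{10}
$$

This is the condition of SB, with their constant $c_1$ equal to $c_0Kt$. We write $\delta=\exp(-t^2w^2/\phi^2)$.

### 4.2 Linear Growth

The next result takes the place of both the subgradient bound and RSC.

**Theorem 4.1** *Assume (10) and fix $0<q\le\sigma^2$. With probability at least $1-\delta-4e^{-nq^2/(18\sigma^2)}$, for all $u\in\mathbb R^p$,*

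$$
\mathcal L_\tau(\theta^*+u)-\mathcal L_\tau(\theta^*)\ \ge\ \frac{\mu q}2\|u\|_2-\frac{\lambda_n}2R(u)-3q\,h(q). \tag{11}
$$

*Proof.* We have $Ea_i=Eb_i=q$. Checking the two possible values of each variable gives

$$
a_i^2=\sigma^2+(1-2\tau)a_i,\qquad b_i^2=\sigma^2-(1-2\tau)b_i. \tag{12}
$$

Both variances are therefore at most $\sigma^2+q\le2\sigma^2$. By (6) with $\epsilon=q/2$, the averages $\bar a$ and $\bar b$ both lie in $[q/2,3q/2]$ with probability at least $1-4e^{-nq^2/(18\sigma^2)}$.

Condition on ranks $U_1,\dots,U_n$ for which this holds. The law of $X$ is unchanged. Put $G(u)=\frac1n\sum_i\ell_i(\langle x_i,u\rangle)$. By Lemma 3.1, the left side of (11) is at least $G(u)-3q\,h(q)$. Also,

$$
E_XG(u)=\bar a\,E\langle x,u\rangle_++\bar b\,E\langle x,u\rangle_-\ \ge\ \frac{\mu q}2\|u\|_2. \tag{13}
$$

It remains to bound $Z=G-E_XG$. The function $\ell_i$ is Lipschitz with constant $(a_i^2+b_i^2)^{1/2}$, and (12) gives

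$$
\frac1n\sum_i(a_i^2+b_i^2)\le2\sigma^2+|\bar a-\bar b|\le3\sigma^2 .
$$

Hence (7) yields $\|Z(u)-Z(v)\|_{\psi_2}\le CK\sigma\sqrt{3/n}\,\|u-v\|_2$. Apply (8) with $r=tw/\phi$ to $T=\Omega_R$, whose diameter is $2\phi$. Since $Z(0)=0$, with conditional probability at least $1-\delta$,

$$
\sup_{u\in\Omega_R}|Z(u)|\le C^2K\sigma\sqrt{3/n}\,(1+2t)\,w\le\lambda_n/2 .
$$

As $Z$ is positively homogeneous, $|Z(u)|\le\frac{\lambda_n}2R(u)$ for all $u\in\mathbb R^p$. Together with (13), this proves (11). ∎

Identical distribution was used only in (13). The proof also covers independent centered rows with different laws, provided $K$, $\mu$ and $h$ are taken uniformly over $i$. In that case $E_XG(u)=\frac1{2n}\sum_i(a_i+b_i)E|\langle x_i,u\rangle|\ge\mu q\|u\|_2/2$.

### 4.3 Recovery Bounds

**Theorem 4.2** *Assume (10), and suppose that $q:=6\lambda_n\Psi/\mu\le\sigma^2$. With probability at least $1-5\delta$, every solution of (1) satisfies*

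$$
\|\Delta\|_2\le12\,h(q)/\mu .
$$

*Proof.* Since $\mu\le K$ and $\Psi\ge1/\phi$, we have $q\ge6t\sigma w/(\phi\sqrt n)$. So (11) holds with probability at least $1-5\delta$. On that event, optimality of $\hat\theta$, (11) and (5) give

$$
\begin{aligned}
0&\ge\mathcal L_\tau(\hat\theta)-\mathcal L_\tau(\theta^*)+\lambda_n\big(R(\hat\theta)-R(\theta^*)\big)\\
&\ge\Big(\frac{\mu q}2-\frac32\lambda_n\Psi\Big)\|\Delta\|_2-3q\,h(q)\ =\ \frac{\mu q}4\|\Delta\|_2-3q\,h(q).\qquad∎
\end{aligned}
$$

The main theorem of SB follows by substituting their assumptions.

**Theorem 4.3** *Let $R$ be any norm, let the design be isotropic, and assume the density bound of SB, or just (4). If $\lambda_n$ satisfies (10) and*

$$
\lambda_n\Psi\le\frac{\tau(1-\tau)}{9K^2}, \tag{14}
$$

*then with probability at least $1-5\delta$,*

$$
\|\Delta\|_2\le144K^4\,\lambda_n\Psi/\underline f. \tag{15}
$$

*In particular, let $\lambda_n=c_1\sqrt{\tau(1-\tau)}\,w(\Omega_R)/\sqrt n$ with $c_1\ge c_0Kt$, and let*

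$$
n\ \ge\ \frac{81K^4c_1^2}{\tau(1-\tau)}\,\Psi^2(\mathcal C)\,w^2(\Omega_R). \tag{16}
$$

*Then with probability at least $1-5\delta-e^{-n}$, the bound (2) holds for every RE constant $\kappa$, with $c=288K^6c_1$.*

*Proof.* By (3) and (14), $q=6\lambda_n\Psi/\mu\le\sigma^2$. Theorem 4.2 and (4) give $\|\Delta\|_2\le72\lambda_n\Psi/(\mu^2\underline f)$, and (3) turns this into (15).

For the stated $\lambda_n$, condition (16) is the same as (14), and (15) is (2) without the factor $1/\kappa$. To insert that factor, let $W_i=\langle x_i,\theta^*\rangle/\|\theta^*\|_2$. Since $-\theta^*\in\mathcal C$, we have $\kappa\le\frac1n\sum_iW_i^2$. By Markov's inequality for $\exp(\sum_iW_i^2/K^2)$, this average exceeds $2K^2$ with probability at most $2^ne^{-2n}\le e^{-n}$. Otherwise $1\le2K^2/\kappa$. ∎

The constants $c_1$ and $c$ do not depend on $\tau$, the noise or the norm. The statement printed in SB differs from Theorem 4.3 in three places.

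1. Their display (30) omits the factor $1/\sqrt n$, which appears in their Corollaries 10–12. We prove the stronger form that includes it.
2. They place no upper limit on $\lambda_n$. Without one the claim is false, and (14) is the right limit up to a constant (Section 5.1).
3. They write the sample size as $n>c_2w^2(\mathcal C)$, having identified $w^2(\mathcal C)$ with $\Psi^2w^2$ up to constants for the norms they consider (their Section 3). Under that identification (16) is their condition, with $c_2$ proportional to $1/(\tau(1-\tau))$. For arbitrary atomic norms, (16) cannot be replaced by $n>c_2w^2(\mathcal C)$, and its dependence on $\tau$ cannot be dropped (Section 5.1).

We now specialize to the three norms of SB, all of which have $\phi=1$. Given an upper bound $\bar w\ge w$, take $t=\bar w/w$ and $\lambda_n=c_0K\sigma\bar w/\sqrt n$. Under the design and noise assumptions of Theorem 4.3, each corollary then follows from (15) and holds with probability at least $1-5e^{-\bar w^2}$. In the corollaries, $c$ depends only on $K$.

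Each of the three dual norms is a maximum of Euclidean norms over $N$ coordinate sets of size at most $l$. Gaussian concentration therefore gives the standard bound $w\le\sqrt l+\sqrt{2\log N}$.

For the $l_1/l_2$ norm, let $S$ be the union of the $s_{\mathcal G}$ active groups. Then $R(\theta^*+u)-R(\theta^*)\ge R(u)-2R(u_S)$. So $R(u)\le4R(u_S)$ on $\mathcal C$, and $\Psi\le4\sqrt{s_{\mathcal G}}$. The $l_1$ norm is the case of singleton groups.

**Corollary 1** *For the $l_1$ norm and $s$-sparse $\theta^*$, take $\bar w=1+\sqrt{2\log p}$. If $n\sigma^2\ge cs\log(ep)$, then*

$$
\|\Delta\|_2\le\frac{c\sigma}{\underline f}\sqrt{\frac{s\log(ep)}n}.
$$

**Corollary 2** *For the $l_1/l_2$ norm with $N_{\mathcal G}$ disjoint groups of size at most $l$, take $\bar w=\sqrt l+\sqrt{2\log N_{\mathcal G}}$. If $n\sigma^2\ge cs_{\mathcal G}(l+\log N_{\mathcal G})$, then*

$$
\|\Delta\|_2\le\frac{c\sigma}{\underline f}\sqrt{\frac{s_{\mathcal G}(l+\log N_{\mathcal G})}n}.
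$$

**Corollary 3** *For the $k$-support norm, take $\bar w=\sqrt k+\sqrt{2k\log(ep/k)}$. Suppose that $\Psi\le B\sqrt{s/k}$, which is the order used by SB. If $n\sigma^2\ge cB^2s\log(ep/k)$, then*

$$
\|\Delta\|_2\le\frac{cB\sigma}{\underline f}\sqrt{\frac{s\log(ep/k)}n}.
$$

## 5 Examples

### 5.1 Phase Transition

Recovery can fail completely once (14) is violated by a constant factor. Let $x=(1,\varepsilon)$, where $\varepsilon$ is a uniform random sign. Let $y=A+U-\tau$, where $U$ is uniform on $(0,1)$ and independent of $\varepsilon$. Take $A>0$ if $\tau\le1/2$, and $A<0$ otherwise. The design is isotropic with $K=2$, all conditional quantiles are linear, the density at each of them is $1$, and $\theta^*=(A,0)$.

For $M\ge1$, let $R(\theta)=M|\theta_1|+|\theta_2|$. This is the atomic norm with atoms $\pm e_1/M$ and $\pm e_2$. For all $A$ and $M$,

$$
M\le\Psi\le\sqrt2M,\qquad \sqrt{2/\pi}\le w\le\sqrt2,\qquad w(\mathcal C)\le\sqrt2 .
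$$

**Proposition 5.1** *In this model, if $\lambda_n\Psi>3\tau(1-\tau)$, then $\|\Delta\|_2\ge|A|$ for every sample.*

*Proof.* Suppose $\tau\le1/2$. Then $\lambda_nM\ge\lambda_n\Psi/\sqrt2>\tau$. Replacing a coordinate $\theta_1>0$ by $0$ raises $\mathcal L_\tau$ by at most $\tau\theta_1$ and lowers the penalty by $\lambda_nM\theta_1$. Hence $\hat\theta_1\le0$. The case $\tau>1/2$ is symmetric. ∎

Since $|A|$ is arbitrary, no bound of the form (2) can hold in this range. For $\lambda_n=c_1\sigma w/\sqrt n$, the range is $n<c_1^2\Psi^2w^2/(9\sigma^2)$, which matches (16) up to a constant. Taking $M$ large puts any given $n$ in this range while $w^2(\mathcal C)\le2$. So $n>c_2w^2(\mathcal C)$ does not suffice for general atomic norms.

### 5.2 Robustness

Theorem 4.2 needs neither moments nor a density for the noise. Standard Cauchy noise, independent of $x$, violates a density bound imposed at all levels. But at $\tau=1/2$ it has $h(q)=\tan(\pi q)\le4q$ for $q\le1/4$, so the theorem gives $\|\Delta\|_2\le288\lambda_n\Psi/\mu^2$.

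If the conditional quantiles of the noise vanish at both levels $\tau\pm q$, then $h(q)=0$ and recovery is exact. This includes the noiseless case, and it allows most responses to be corrupted by arbitrarily large amounts.

## 6 Conclusions

We proved the error bound for norm regularized quantile regression from one pointwise inequality, two binomial counts and one deviation bound on the unit norm ball. The argument applies to every norm and keeps the factor $\sqrt{\tau(1-\tau)}$. It holds under a sample size condition that cannot be improved in general, and it bounds the error by the spread of the conditional quantiles over a band of levels of width proportional to $\lambda_n\Psi(\mathcal C)$.
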